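# Sharp rates for the perturbed convex combination method on blood supply chain networks, and their breakdown under a shelf life

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alsahli, Salisu and Alotaibi proved that their perturbed convex combination method converges linearly for strongly pseudo-monotone operators. Their path-flow model of a blood supply chain does not satisfy this hypothesis. We determine how fast the method, with a constant step size, converges on such models. For a four-tier network with separable, smooth, strongly convex route costs and all paths admissible, the worst-case number of iterations per digit of the path flows has exact order $(\Lambda/\mu)\Delta^4/\omega^2$. Here $\Lambda/\mu$ is the condition number of the costs, $\Delta$ is the maximum degree, and $\omega$ is the least survival factor of a path. The size of the network plays no role. The proof rests on a new error bound for path decompositions of lossy flows, which is sharp up to an absolute constant. We then add a shelf life that excludes slow paths. Without losses, the worst case becomes exponential in the number of routes, already at degree three. With losses, no linear rate holds uniformly in the retention coefficients, even on the 16-route network of the original experiments.

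**Keywords:** variational inequality; convex combination; supply chain network; error bound; shelf life; lower bound

**Mathematics Subject Classification:** 49J40, 65K15, 90B06, 90C25, 90C35

## 1. Introduction

Given a nonempty closed convex subset $C$ of a Euclidean space $\mathcal H$ and a mapping $\mathcal A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) is to

$$\text{find } w^*\in C \text{ such that } \langle \mathcal A(w^*),w-w^*\rangle\ge0,\quad\forall\,w\in C.\tag{1.1}$$

We denote its solution set by $\mathcal S$.

Tseng's method [1] solves monotone Lipschitz problems with one projection per iteration. Boţ, Csetnek and Vuong [2] proved its linear convergence under strong pseudo-monotonicity. Alsahli, Salisu and Alotaibi [3] inserted a convex combination of the last two iterates and obtained a linear rate under the same hypothesis [3, Theorem 3.5]. They applied the method to the blood banking model of Nagurney, Masoumi and Yu [4] and proposed it for large networks.

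That theorem does not cover this application. The unknowns are path flows $y$, whereas the costs depend on route flows $x=\kappa y$, so that $\mathcal A(y)=\kappa^\top F(\kappa y)$. The network in [3] has 24 paths and 16 routes. Hence $\kappa h=0$ for some $h\ne0$, and $\langle\mathcal A(y),h\rangle=0$ for every $y$. This rules out strong pseudo-monotonicity.

Linear convergence of projection methods for operators of this form goes back to Bertsekas and Gafni [5]; see also Tseng [6]. The link between linear rates and quadratic growth is developed in [7]. These rates depend on Hoffman's error-bound constant [8], whose general estimates are exponential in the size of the network. For lossless flow polytopes, the conditional gradient literature gives a related $\ell_1$ estimate, of order the square root of the number of routes; see Garber and Meshi [9] and Peña and Rodríguez [10]. Recent sharpness results for VIP algorithms [11, 12] concern parameter ranges and do not address the dependence on a network.

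The aim of this paper is to find that dependence. We measure speed by the *time constant* $T$, the asymptotic number of iterations needed to divide the distance to $\mathcal S$ by $e$. Table 1 summarizes the results.

**Table 1.** Worst-case time constant for separable costs with condition number $\Lambda/\mu$, degree at most $\Delta$ and survival at least $\omega$. The algorithm parameters are fixed and the step size is constant.

| Admissible paths | Tiers | Further restrictions | Time constant | Result |
|---|---|---|---|---|
| all | $d\ge4$ | none | $\Theta\big(\frac\Lambda\mu\,d(d+\Delta)\Delta^{d-1}\omega^{-2}\big)$ | Theorem 4.4 |
| any subset | 3 | none | $O\big(\frac\Lambda\mu\Delta^4\omega^{-2}\big)$ | Propositions 4.1, 5.1 |
| shelf life | 4 | lossless, $M$ routes, $\Delta=3$, $\Lambda=\mu$ | $2^{\Theta(M)}$ | Theorem 5.2 |
| shelf life | 4 | 16 routes, one losing a fraction $\varepsilon\le\frac14$, $\Lambda=\mu$ | at least $\varepsilon^{-2}$ | Theorem 5.3 |

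The main tool is Theorem 4.2. When all paths are admissible, it bounds the error-bound constant by $\sqrt{2d\Delta}/\omega$, whatever the number of facilities, routes or paths. It yields an explicit linear rate for all Lipschitz, strongly pseudo-monotone route operators, including asymmetric ones.

The authors of [3] observed that a smaller weight $\chi$ and a larger step parameter $\sigma$ give faster convergence, and asked for a theoretical explanation. Theorem 3.4 gives one for the locally quadratic problems used in our examples. There, the time constant is proportional to $(1+\chi)/\sigma$, up to an additive term bounded in terms of $\chi$ and $\sigma$ alone.

The shelf-life constraint is our addition to the model of [3], and makes the flows length-bounded in the sense of [13]. Our exponential example adapts the encoding of linear systems by three-way transportation problems due to De Loera and Onn [14].

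## 2. Preliminaries

Norms are Euclidean unless indicated, and $t^\pm=\max\{\pm t,0\}$. The metric projection $\Pi_C$ is nonexpansive, and a point $w\in C$ equals $\Pi_C(z)$ if and only if

$$\langle z-w,u-w\rangle\le0,\quad\forall\,u\in C.\tag{2.1}$$

An operator $F$ is $\mu$-strongly pseudo-monotone on a set $X$ if, for $x,x'\in X$,

$$\langle F(x'),x-x'\rangle\ge0\ \Longrightarrow\ \langle F(x),x-x'\rangle\ge\mu\|x-x'\|^2.$$

If $\Phi$ is convex on $\mathcal H$ with an $L$-Lipschitz gradient, then $I-t\nabla\Phi$ is nonexpansive for $0\le t\le2/L$, by the Baillon–Haddad theorem [15].

We need two standard lemmas. For the first, consider a finite acyclic multigraph whose nodes are an origin without incoming arcs, terminals without outgoing arcs, and inner nodes. An arc $\ell$ that receives $x_\ell$ delivers $\theta_\ell x_\ell$, where $\theta_\ell>0$. A *flow* is a vector $x\ge0$ such that

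$$\sum_{\ell\text{ into }v}\theta_\ell x_\ell=\sum_{\ell\text{ out of }v}x_\ell\quad\text{at every inner node }v.\tag{2.2}$$

**Lemma 2.1.** *Every flow is a sum of flows along origin–terminal paths.*

*Proof.* By (2.2) and acyclicity, an arc with positive flow extends to such a path within the support. Subtract as much flow along that path as possible, and repeat with the smaller support. □

**Lemma 2.2.** *Let $\kappa$ be a matrix and let $y,y^*\ge0$. There is $y'\ge0$ with $\kappa y'=\kappa y^*$ such that $y'-y$ is a convex combination of solutions of $\kappa h=\kappa(y^*-y)$, each supported on linearly independent columns.*

*Proof.* Consider the solutions $h$ whose coordinates are each zero or of the same sign as the corresponding coordinate of $y^*-y$. They form a pointed polyhedron whose vertices are supported on independent columns. Write $y^*-y=\bar h+k$, with $\bar h$ a convex combination of vertices and $k$ a recession direction. Both summands obey the sign conditions. Hence $y'=y+\bar h$ lies coordinatewise between $y$ and $y^*$. □

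## 3. The perturbed convex combination algorithm and its time constant

Throughout, $L>0$ is the least Lipschitz constant of $\mathcal A$ on $\mathcal H$, and

$$0\le\chi<\tfrac12,\qquad0<\sigma<\tfrac1{\sqrt2},\qquad\beta=\frac\sigma L,\qquad\eta=1-\chi-\sigma^2>0.$$

These are the parameters of [3, Theorem 3.5], together with Tseng's case $\chi=0$.

> **Algorithm 1** (the method of [3] with constant step size). Choose $z_0,z_1\in\mathcal H$. For $n\ge1$, compute
> $$w_n=\Pi_C\big(\chi z_{n-1}+(1-\chi)z_n-\beta\mathcal A(z_n)\big),\qquad z_{n+1}=w_n+\beta\big(\mathcal A(z_n)-\mathcal A(w_n)\big).$$

The *time constant* $T$ is the infimum of all $t>0$ such that every run satisfies $\operatorname{dist}(z_n,\mathcal S)=O(e^{-n/t})$.

**Remark 3.1.** The adaptive rule (S1) of [3] never changes an initial step $\beta_1=\sigma/L$. For any prescribed $\beta_1$, this equality can be arranged by multiplying all costs by a constant. After this rescaling, our lower bounds apply to (S1) as well.

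**Lemma 3.2.** *Put $e_n^2=\|w_n-z_n\|^2+\chi\|w_n-z_{n-1}\|^2$. For every $u\in C$,*

$$\|z_{n+1}-u\|^2\le\chi\|z_{n-1}-u\|^2+(1-\chi)\|z_n-u\|^2-\eta e_n^2-2\beta\langle\mathcal A(w_n),w_n-u\rangle.\tag{3.1}$$

*Proof.* By (2.1) and the definition of $z_{n+1}$,

$$\langle\chi z_{n-1}+(1-\chi)z_n-z_{n+1},w_n-u\rangle\ge\beta\langle\mathcal A(w_n),w_n-u\rangle.$$

The function $\varphi(z)=\|z-u\|^2-\|z-w_n\|^2$ is affine with gradient $2(w_n-u)$. Therefore

$$\varphi(z_{n+1})\le\chi\varphi(z_{n-1})+(1-\chi)\varphi(z_n)-2\beta\langle\mathcal A(w_n),w_n-u\rangle.$$

Now use $\|z_{n+1}-w_n\|\le\sigma\|z_n-w_n\|$ and $\eta\le1$. □

**Theorem 3.3.** *Suppose that $\mathcal S\ne\emptyset$ and that, for some $\lambda>0$,*

$$\langle\mathcal A(w),w-u\rangle\ge\lambda\operatorname{dist}(w,\mathcal S)^2,\quad\forall\,w\in C,\ u\in\mathcal S.\tag{3.2}$$

*Let $E_n=\inf_{u\in\mathcal S}\big(\|z_n-u\|^2+\chi\|z_{n-1}-u\|^2\big)$. Then*

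$$\operatorname{dist}(z_n,\mathcal S)\le\sqrt{E_1}\,e^{-(n-1)/T_0},\qquad T_0=\frac{1+\chi}{\beta\lambda}+\frac2\eta.$$

*In particular, $T\le T_0$.*

*Proof.* Put $D_n=2\beta\lambda\operatorname{dist}(w_n,\mathcal S)^2+\eta e_n^2$. Adding $\chi\|z_n-u\|^2$ to (3.1) and taking the infimum over $\mathcal S$ gives $E_{n+1}\le E_n-D_n$. The triangle and Cauchy–Schwarz inequalities give

$$E_n\le\Big(\sqrt{1+\chi}\operatorname{dist}(w_n,\mathcal S)+e_n\Big)^2\le\Big(\frac{1+\chi}{2\beta\lambda}+\frac1\eta\Big)D_n.$$

Hence $E_{n+1}\le(1-2/T_0)E_n$, and the claim follows. □

For the converse, let $C$ be the nonnegative orthant, let $y^*\in C$, and let $\mathcal A=\nabla\Phi$ with

$$\Phi(y)=\tfrac12\langle Q(y-y^*),y-y^*\rangle+\Psi(y).\tag{3.3}$$

Here $Q$ is symmetric positive semidefinite, and $\Psi\ge0$ is convex, differentiable and zero near $y^*$. Define the polyhedral cone $K=\{t(y-y^*):y\in C,\ t\ge0\}$ and the number

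$$\lambda=\min\{\langle Qv,v\rangle:v\in K,\ \|v\|=1\}.$$

**Theorem 3.4.** *In the setting (3.3), suppose that $\lambda>0$. Then $\mathcal S=\{y^*\}$, and the following statements hold.*

*(i) If $\beta\lambda\le1/4$, some run satisfies $\|z_n-y^*\|=\rho^n\|z_0-y^*\|>0$ for all $n$, where $1-\beta\lambda/(1+\chi)\le\rho<1$. Moreover,*

$$\frac{1+\chi}{\sigma}\cdot\frac L\lambda-1\ \le\ T\ \le\ \frac{1+\chi}{\sigma}\cdot\frac L\lambda+\frac2\eta.\tag{3.4}$$

*(ii) Let $y^*\ne0$, and let $\bar y\in C$ satisfy $\Psi(\bar y)=0$, $\langle\bar y,y^*\rangle=0$ and $\|\bar y\|\le\|y^*\|$. Put*

$$g=\langle Q(\bar y-y^*),\bar y-y^*\rangle/\|y^*\|^2.$$

*If $z_0=z_1=0$ and $1\le n\le1/(100\beta g)$, then both $z_n$ and $w_n$ are at distance at least $\|y^*\|/4$ from $y^*$.*

*Proof.* We have $\mathcal A(y^*)=0$. Since $\nabla\Psi$ is monotone, $\langle\mathcal A(w),w-y^*\rangle\ge\lambda\|w-y^*\|^2$ on $C$. Thus $\mathcal S=\{y^*\}$, and Theorem 3.3 gives the upper bound in (3.4).

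(i) The matrix $B=\beta Q$ has spectrum in $[0,\sigma]$. Put $\rho_0=1-\beta\lambda/(1+\chi)\ge3/4>\sigma$. For $\rho\in[\rho_0,1]$, define

$$m_\rho=1-\chi+\frac\chi\rho,\qquad M_\rho=B-(m_\rho-\rho)(\rho I-B)^{-1}(I-B).$$

The matrix $M_\rho$ is symmetric. We have $m_\rho-\rho\ge(1+\chi)(1-\rho)$ and $(\rho I-B)^{-1}(I-B)\succeq I$. Hence $M_{\rho_0}\preceq B-\beta\lambda I$, while $M_1=B$.

The minimum of $\langle M_\rho v,v\rangle$ over unit vectors of $K$ is continuous in $\rho$, nonpositive at $\rho_0$, and positive at $1$. Choose $\rho\in[\rho_0,1)$ where it vanishes, and let $\hat w$ be a minimizing unit vector. Then $\hat w$ minimizes the quadratic form over the whole convex cone $K$. Consequently,

$$\langle M_\rho\hat w,\hat w\rangle=0,\qquad\langle M_\rho\hat w,v\rangle\ge0\quad(v\in K).\tag{3.5}$$

The vector $\hat z=(\rho I-B)^{-1}(I-B)\hat w$ is nonzero and satisfies

$$\rho\hat z=\hat w+B(\hat z-\hat w),\qquad(m_\rho I-B)\hat z-\hat w=-M_\rho\hat w.\tag{3.6}$$

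Set $z_n=y^*+t\rho^n\hat z$ and $w_n=y^*+t\rho^n\hat w$. For small $t>0$, every $w_n$ belongs to $C$, and $\nabla\Psi$ vanishes at all these points. The first identity in (3.6) is then the update of $z_{n+1}$. The second gives

$$\chi z_{n-1}+(1-\chi)z_n-\beta\mathcal A(z_n)-w_n=-t\rho^nM_\rho\hat w.$$

By (3.5) and (2.1), $w_n$ is the required projection. We have therefore constructed a run, and

$$T\ge\frac1{\ln(1/\rho)}\ge\frac1{1-\rho}-1\ge\frac{1+\chi}{\beta\lambda}-1.$$

(ii) Write $R=\|y^*\|$. Since $\Phi$ is convex and nonnegative,

$$2\langle\mathcal A(w_n),\bar y-w_n\rangle\le2\Phi(\bar y)=gR^2.$$

Induction in (3.1) with $u=\bar y$ gives

$$\max\{\|z_{n-1}-\bar y\|^2,\|z_n-\bar y\|^2\}\le\|\bar y\|^2+(n-1)\beta gR^2.$$

The point $\bar y$ minimizes $\Psi$, so $\mathcal A(\bar y)=Q(\bar y-y^*)$ and $\beta\|\mathcal A(\bar y)\|\le\sqrt{\beta g}\,R$. Since $\Pi_C$ and $I-\frac\beta{1-\chi}\mathcal A$ are nonexpansive,

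$$\|w_n-\bar y\|\le\chi\|z_{n-1}-\bar y\|+(1-\chi)\|z_n-\bar y\|+\sqrt{\beta g}\,R.$$

Thus $z_n$ and $w_n$ lie within $\|\bar y\|+\sqrt{2n\beta g}\,R$ of $\bar y$. On the other hand,

$$\|y^*-\bar y\|-\|\bar y\|=\sqrt{R^2+\|\bar y\|^2}-\|\bar y\|\ge(\sqrt2-1)R.$$

The result follows from $\sqrt2-1-\sqrt{0.02}>1/4$. □

It remains to determine how small $\lambda/L$ can be on a blood network.

## 4. Rates on blood supply chain networks

We use the model of [3, 4] with $d\ge2$ tiers. The case $d=4$ consists of collection centers, processing centers, distribution centers and hospitals. Each node of the first tier receives one collection route from an origin $O$. Every other route joins consecutive tiers, and the nodes of the last tier are hospitals. The network has *degree at most $\Delta$* if each node other than $O$ has at most $\Delta$ incoming and at most $\Delta$ outgoing routes.

Route $\ell$ has a retention coefficient $\theta_\ell\in(0,1]$. A path runs from $O$ to a hospital, and $\mathcal P$ denotes the set of admissible paths. For $\ell\in p$, let $\kappa_{\ell p}$ be the product of the coefficients preceding $\ell$ on $p$, and put $\kappa_{\ell p}=0$ otherwise. The survival factor $\omega_p$ is the product of all coefficients on $p$. We assume $\omega_p\ge\omega$ for $p\in\mathcal P$.

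Path flows $y\in C=\mathbb R_+^{\mathcal P}$ induce route flows $x=\kappa y$. Hospital $m$ receives $q_m=\sum_{p\text{ ending at }m}\omega_py_p$. The operator in (1.1) is $\mathcal A(y)=\kappa^\top F(\kappa y)$, where $F$ gives the marginal route costs, including the hospital penalties.

An instance is *separable with constants $0<\mu\le\Lambda$* if $\mathcal A$ is the gradient of

$$\sum_\ell f_\ell(x_\ell)+\sum_m\psi_m(q_m),\qquad\psi_m(q)=\pi_m^{(1)}\mathbb E(\xi_m-q)^++\pi_m^{(2)}\mathbb E(q-\xi_m)^+,\tag{4.1}$$

where the difference quotients of $f_\ell'$ on $\mathbb R$ lie in $[\mu,\Lambda]$ and those of $\psi_m'$ lie in $[0,\Lambda]$. Here $\xi_m$ is the random demand, and $f_\ell$ combines the operating, disposal and risk costs. The experiments in [3], with quadratic costs and uniform demands, are of this type.

The *error-bound constant* $\mathfrak h$ is the least number such that

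$$\operatorname{dist}\big(y,\{y'\in C:\kappa y'=\kappa y^*\}\big)\le\mathfrak h\,\|\kappa y-\kappa y^*\|,\quad\forall\,y,y^*\in C.$$

We also write $\Gamma=\Delta^{d-1}+(d-1)\Delta^{d-2}$.

**Proposition 4.1.** *Let $\mathcal P$ be arbitrary. If $\mathcal A$ is Lipschitz, $\mathcal S\ne\emptyset$, and $F$ is $\mu$-strongly pseudo-monotone on $\kappa C$, then (3.2) holds with $\lambda=\mu/\mathfrak h^2$. Hence*

$$T\le\frac{1+\chi}\sigma\cdot\frac{L\,\mathfrak h^2}\mu+\frac2\eta.\tag{4.2}$$

*Separable instances satisfy these hypotheses, with $L\le2\Lambda\Gamma$.*

*Proof.* Take $y^*\in\mathcal S$. Strong pseudo-monotonicity gives

$$\langle\mathcal A(w),w-y^*\rangle\ge\mu\|\kappa w-\kappa y^*\|^2,\quad\forall\,w\in C.\tag{4.3}$$

Thus every solution has route flows $\kappa y^*$. Conversely, every $y\in C$ with these route flows solves (1.1). This proves (3.2), and Theorem 3.3 gives (4.2).

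The function (4.1) is $\mu$-strongly convex in $x$. It therefore attains its minimum on the closed cone $\kappa C$, and its gradient in $x$ is strongly monotone.

To bound $L$, count paths. A collection route or a hospital lies on at most $\Delta^{d-1}$ paths, and any other route lies on at most $\Delta^{d-2}$. Using difference quotients, write $\mathcal A(y)-\mathcal A(y')=G(y-y')$. The matrix $G$ is symmetric and nonnegative, with row sums at most $\Lambda(\Gamma+\Delta^{d-1})\le2\Lambda\Gamma$. □

### 4.1. An error bound independent of the network size

**Theorem 4.2.** *If all paths are admissible, then*

$$\mathfrak h^2\le\frac{2d\Delta}{\omega^2}.$$

*Proof.* Let $x=\kappa y$, $x^*=\kappa y^*$ and $\delta=x^*-x$. We cut the paths of $y$ at routes that carry too much, and reconnect the pieces.

*Cutting.* Put $r_\ell=\delta_\ell^-/x_\ell\in[0,1]$, with $r_\ell=0$ if $x_\ell=0$. For $t\in(0,1)$, delete the routes with $r_\ell>t$. A path $p$ either stays intact or breaks into maximal surviving subpaths, which we call *fragments*. Each surviving route $\ell$ of $p$ keeps its flow $\kappa_{\ell p}y_p$.

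Average this construction over $t$. The intact paths then carry $y-y^-$, where $y_p^-=y_p\max_{\ell\in p}r_\ell$. Intact paths and fragments together put $(1-r_\ell)x_\ell=x_\ell-\delta_\ell^-$ on route $\ell$. For each $\ell$, add a fragment consisting of $\ell$ alone, with flow $\delta_\ell^+$. The total route flow is now $x^*$.

Since $\kappa_{\ell p}\ge\omega$ for $\ell\in p$, we have

$$\|y^-\|^2\le\sum_\ell r_\ell^2\sum_{p\ni\ell}y_p^2\le\sum_\ell\Big(\frac{r_\ell x_\ell}\omega\Big)^2\le\frac{\|\delta\|^2}{\omega^2}.\tag{4.4}$$

*Reconnecting.* Regard each fragment as a single arc of an auxiliary acyclic multigraph, with retention equal to the product along the fragment. Both $x^*$ and $\kappa(y-y^-)$ satisfy (2.2), and each fragment conserves flow at its own interior nodes. Hence the fragments form a flow in the auxiliary graph.

By Lemma 2.1, this flow is a sum of flows along chains of fragments from $O$ to hospitals. Each chain traces a path of the network, and that path is admissible. We obtain $y^+\ge0$ such that $y'=y-y^-+y^+$ belongs to $C$ and $\kappa y'=x^*$.

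*Estimating $y^+$.* Let $J_v$ be the amount delivered by the fragments that end at the inner node $v$. A fragment of the first kind ends there only when the next route $\ell$ of its path is deleted, and it delivers exactly what that path would have sent into $\ell$. Therefore

$$J_v\le\sum_{\ell\text{ out of }v}\delta_\ell^-+\sum_{\ell\text{ into }v}\delta_\ell^+.$$

There are at most $2\Delta$ terms, and each number $\delta_\ell^\pm$ occurs for at most one $v$. Thus $\sum_vJ_v^2\le2\Delta\|\delta\|^2$.

No fragment is a whole path, so the first fragment of each chain ends at an inner node. Write $y^+=\sum_vy^v$, where $y^v$ collects the chains whose first fragment ends at $v$. A chain delivers at least the fraction $\omega$ of its initial flow to that node, so $\|y^v\|_1\le J_v/\omega$. Moreover, $y^v$ is supported on paths through $v$, and each path has $d-1$ inner nodes. Hence

$$\|y^+\|^2\le(d-1)\sum_v\|y^v\|^2\le\frac{2(d-1)\Delta}{\omega^2}\|\delta\|^2.\tag{4.5}$$

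Since $y^\pm\ge0$, we have $\|y'-y\|^2\le\|y^+\|^2+\|y^-\|^2$. Adding (4.4) and (4.5) completes the proof. □

### 4.2. Extremal networks

We call $(y^*,\bar y)\in C\times C$ a *test pair* if the two vectors have disjoint supports, $y^*\ne0$, $\|\bar y\|\le\|y^*\|$, and $y^*$ is the only point of $C$ with route flows $\kappa y^*$. The next lemma turns a test pair into a slow instance.

**Lemma 4.3.** *Let $(y^*,\bar y)$ be a test pair for an arbitrary $\mathcal P$, and let $\alpha_\ell\in[\mu,\Lambda]$. Put*

$$Q=\kappa^\top\operatorname{diag}(\alpha)\,\kappa,\qquad g=\|y^*\|^{-2}\sum_\ell\alpha_\ell(\kappa\bar y-\kappa y^*)_\ell^2,$$

*and suppose that $g\le\|Q\|/3$. Then there is a separable instance, with uniform demands and costs $f_\ell(x)=\frac12\alpha_\ell x^2+b_\ell x$ where $b_\ell>0$, such that $\mathcal S=\{y^*\}$ and*

$$T\ge\frac34\cdot\frac{1+\chi}\sigma\cdot\frac{\|Q\|}g.$$

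*Starting from $z_0=z_1=0$, both $z_n$ and $w_n$ have relative error at least $1/4$ for $1\le n\le\|Q\|/(100\sigma g)$.*

*Proof.* Put $x^*=\kappa y^*$ and $\nu_0=0$. Choose $\nu_1,\dots,\nu_d>0$ successively, so large that

$$b_\ell=\theta_\ell\nu_s-\nu_{s-1}-\alpha_\ell x_\ell^*>0\quad\text{for each route }\ell\text{ into tier }s.$$

Take $\pi_m^{(1)}=\nu_d$ and $\pi_m^{(2)}=1$. Let each $\xi_m$ be uniform on an interval of length $(\nu_d+1)/\Lambda$ whose left endpoint exceeds all deliveries under $y^*$ and $\bar y$. Then

$$\psi_m(q)=\text{const}-\nu_dq+(\nu_d+1)\,\mathbb E(q-\xi_m)^+,$$

and $\psi_m'$ has slopes in $[0,\Lambda]$.

By (2.2), the terms $(\theta_\ell\nu_s-\nu_{s-1})x_\ell$ sum to $\nu_d\sum_mq_m$. Up to a constant, (4.1) therefore has the form (3.3), with $\Psi=(\nu_d+1)\sum_m\mathbb E(q_m-\xi_m)^+$. This function vanishes near $y^*$ and at $\bar y$.

The uniqueness of $y^*$ gives $K\cap\ker\kappa=\{0\}$, so $\lambda>0$. The direction $\bar y-y^*$ has norm at least $\|y^*\|$, so $\lambda\le g$. Finally, $L\ge\|Q\|$, whence $\beta\lambda\le\sigma/3<1/4$. Both claims now follow from Theorem 3.4. □

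**Theorem 4.4.** *Let $d\ge4$, $\Delta\ge2$, $\omega\in(0,1]$ and $0<\mu\le\Lambda$, and put*

$$\mathcal T=\frac{1+\chi}\sigma\cdot\frac\Lambda\mu\cdot\frac{d\,(\Delta+d-1)\,\Delta^{d-1}}{\omega^2}.$$

*Every separable instance with these parameters and all paths admissible satisfies $T\le4\mathcal T+2/\eta$. One such instance, with quadratic route costs and uniform demands, satisfies*

$$T\ge\frac{\mathcal T}{30},\qquad\mathfrak h^2\ge\frac{d\Delta}{20\,\omega^2}.$$

*On this instance, the run started from zero has relative error at least $1/4$ for $n\le\mathcal T/3000$.*

*Proof.* The upper bound follows from Proposition 4.1 and Theorem 4.2.

For the lower bound, start with a path $O,v_1,\dots,v_d$, called the spine. For each $s=2,\dots,d-1$, attach two trees of new nodes to $v_s$.

- In the outgoing tree, $v_s$ has $\Delta-1$ successors, and each new node before tier $d$ has $\Delta$ successors.
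- In the incoming tree, $v_s$ has $\Delta-1$ predecessors, and each new node after tier 1 has $\Delta$ predecessors. The nodes in tier 1 receive collection routes.

The route $Ov_1$ has retention $\omega$, and all other routes are lossless. Give all these routes the slope $\alpha_\ell=\mu$.

Add a complete lossless network with $\Delta$ nodes per tier and slopes $\Lambda$, sharing only the origin. The all-ones vector on its paths is an eigenvector of $Q$ with eigenvalue $\Lambda\Gamma$. Hence $\|Q\|\ge\Lambda\Gamma\ge20\Lambda$.

Let $y^*$ inject $(d-2)/\omega$ into the spine. Its route flows vanish elsewhere, so they determine $y^*$ within $C$. Define $\bar y$ by making two shipments for each $s$. The first injects $1/\omega$ into the spine and, from $v_s$ onward, spreads evenly over the outgoing tree. The second injects a total of $1$ evenly into the incoming tree and follows the spine from $v_s$ onward.

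The supports are disjoint, and

$$\|\bar y\|^2\le\frac{(d-2)(\omega^{-2}+1)}{\Delta-1}\le\frac{(d-2)^2}{\omega^2}=\|y^*\|^2.$$

Thus $(y^*,\bar y)$ is a test pair.

The two vectors put the same flow on every route of the spine. On the $i$th level of a tree, the squared route flows of $\bar y$ sum to $1/((\Delta-1)\Delta^{i-1})$. Each tree therefore contributes at most $2/(\Delta-1)$. The collection routes of an incoming tree contribute at most a further $1/(\Delta-1)$. Hence

$$\frac{\|\kappa\bar y-\kappa y^*\|^2}{\|y^*\|^2}\le\frac{5\omega^2}{(d-2)(\Delta-1)}\le\frac{20\,\omega^2}{d\Delta}.$$

This proves the bound on $\mathfrak h$. It also gives $g\le20\mu\omega^2/(d\Delta)\le\|Q\|/3$. Lemma 4.3 and $1+\chi<3/2$ yield the remaining claims. □

The order $\Delta^4$ is also attained on complete four-tier networks, the architecture used in [3].

**Example 4.5.** Take the complete lossless network with nodes $B_i,P_i,D_i,H_i$ for $1\le i\le\Delta$, where $\Delta\ge3$. Let all slopes be $1$. Let $y^*$ send one unit along $B_1P_1D_1H_1$. Let $\bar y$ send $1/(\Delta-1)$ along each of the paths $B_1P_1D_iH_i$ and $B_iP_1D_1H_1$ with $i\ge2$.

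This is a test pair with $g=4/(\Delta-1)$ and $\|Q\|\ge\Delta^3$. Lemma 4.3 gives

$$T\ge\frac{1+\chi}{8\sigma}\,\Delta^4.$$

Together with Theorem 4.4, this shows that the number of iterations per digit has the same order as the number of paths.

## 5. Additional results under a shelf life

Now give each route a transit time, and admit a path only if its total time is at most a given shelf life. The reconnection step in Theorem 4.2 can then produce inadmissible paths. We first record the bounds that survive.

**Proposition 5.1.** *Let $\mathcal P$ be arbitrary.*

*(i) If $d=3$, then $\mathfrak h\le\Delta/\omega$.*

*(ii) If $d=4$ and the network is lossless with $M$ routes, then $\mathfrak h\le2^M$.*

*Proof.* By Lemma 2.2, it suffices to bound $\|h\|/\|\kappa h\|$ for $h$ supported on independent columns. Put $\delta=\kappa h$.

(i) Fix a node $v$ of the second tier. View the paths through $v$ in the support of $h$ as edges of a bipartite graph on the incoming and outgoing routes of $v$. Give the edge $p$ the weight $\hat h_p=\kappa_{\ell p}h_p$, where $\ell$ is the last route of $p$. The weights sum to $\theta_\ell\delta_\ell$ at an incoming route $\ell$, and to $\delta_\ell$ at an outgoing route $\ell$.

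Alternating weights on a cycle would give a vector in $\ker\kappa$. Hence the graph is a forest, with fewer than $2\Delta$ edges. Removing an edge splits its tree into two parts, and its weight is a signed sum of the vertex totals in either part. Thus $|\hat h_p|\le\frac12\sum_{\ell\text{ at }v}|\delta_\ell|$, and

$$\sum_{p\ni v}\hat h_p^2\le2\Delta\cdot\tfrac14\cdot2\Delta\sum_{\ell\text{ at }v}\delta_\ell^2.$$

Sum over the second tier and use $|h_p|\le|\hat h_p|/\omega$.

(ii) The Gram matrix of $r\le M$ independent columns is integral and positive definite, with trace $4r$. Its determinant is at least $1$. For $r\ge2$, the product of its $r-1$ largest eigenvalues is at most $(4r/(r-1))^{r-1}<4^r$. So its least eigenvalue is at least $4^{-M}$. The case $r=1$ is immediate. □

With three tiers, the rate thus remains independent of the network size. With four tiers, exponential behavior does occur.

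**Theorem 5.2.** *For every integer $k\ge1$, there is a separable instance with $\mu=\Lambda=1$ on a lossless four-tier network of degree at most $3$ that has:*

- *$70k+4$ routes, transit times in $\{1,2,3\}$, and shelf life $6$;*
- *a unique solution, and $T\ge4^k$;*
- *relative error at least $1/4$ for $n\le4^k/25$, when Algorithm 1 starts from zero.*

*Consequently, for fixed $\chi$ and $\sigma$, the worst time constant under a shelf life over lossless four-tier separable instances with $\mu=\Lambda$, degree at most $3$ and at most $M$ routes is $2^{\Theta(M)}$.*

*Proof.* We use the copying and doubling idea of [14]. Take symbols $a_i,b_i,c_i$ for $1\le i\le k$, with weights $u(a_i)=u(b_i)=2^{-i}$ and $u(c_i)=2^{1-i}$. Each symbol $s$ gives two *elements* $s^+$ and $s^-$ of weight $u(s)$. Partition the $6k$ elements into blocks in three ways.

- **Type 0:** $\{s^+,s^-\}$ for every symbol $s$.
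- **Type 1:** $\{a_i^+,b_i^+,c_i^-\}$ and $\{a_i^-,b_i^-,c_i^+\}$ for every $i$.
- **Type 2:** $\{c_1^+,c_1^-\}$; the blocks $\{a_i^+,b_i^-\}$, $\{b_i^+,c_{i+1}^-\}$, $\{c_{i+1}^+,a_i^-\}$ for $i<k$; and the four singletons formed from $a_k^\pm,b_k^\pm$.

There are $8k+2$ blocks. In each block other than the singletons, the plus elements and the minus elements have equal total weight.

*The network.* Each element $e$ has a processing center $P_e$, supplied by three collection centers $B_{e,j}$ with $j\in\{0,1,2\}$. Each block $E$ has a distribution center $D_E$, supplied by the centers $P_e$ with $e\in E$. If $E$ has type $j$, then $D_E$ supplies two hospitals $H_{E,j}$ and $H_{E,j\oplus1}$, where $\oplus$ is addition modulo $3$. The number of routes is $9\cdot6k+2(8k+2)=70k+4$.

The route $B_{e,j}P_e$ takes time $1+j$, the route $D_EH_{E,j}$ takes time $3-j$, and all other routes take time $1$. A path from $B_{e,j}$ to $H_{E,j'}$ thus takes time $6+j-j'$. Call it *tight* if $j=j'$.

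Six tight paths pass through $P_e$. For the block $E\ni e$ of type $j$, one of them, $p_{e,j}$, ends at $H_{E,j}$, and another, $p'_{e,j}$, ends at $H_{E,j\oplus1}$. Given numbers $0\le t_e\le u(e)$, let $y(t)$ send $t_e$ along each $p_{e,j}$ and $u(e)-t_e$ along each $p'_{e,j}$. All nine routes associated with $e$ then carry $u(e)$. The two routes leaving $D_E$ carry

$$\sum_{e\in E}t_e\qquad\text{and}\qquad\sum_{e\in E}\big(u(e)-t_e\big).\tag{5.1}$$

Let $y^*$ correspond to $t_{s^+}=0$, $t_{s^-}=u(s)$, and let $\bar y$ correspond to $t_{s^+}=u(s)$, $t_{s^-}=0$. These vectors have disjoint supports and equal norms. The elements with $i=1$ alone give $\|y^*\|^2\ge9$. By (5.1), the route flows differ only on the eight routes leaving singleton blocks, so

$$\|\kappa\bar y-\kappa y^*\|^2=8\cdot4^{-k}.$$

*Uniqueness.* Let $y\in C$ satisfy $\kappa y=\kappa y^*$. Since there are no losses, $\sum_p(6-\text{time}(p))\,y_p$ is a linear function of $\kappa y$. It vanishes at $y^*$ and its terms are nonnegative, so $y$ uses only tight paths.

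The routes leaving and entering $P_e$ give

$$y_{p_{e,j}}+y_{p'_{e,j}}=u(e)=y_{p_{e,j\oplus1}}+y_{p'_{e,j}}.$$

Hence $y=y(t)$ for some $t$. Put $\tau(s)=t_{s^+}$. The blocks of type 0 give $t_{s^-}=u(s)-\tau(s)$. The other blocks then give

$$\tau(c_i)=\tau(a_i)+\tau(b_i),\qquad\tau(a_i)=\tau(b_i)=\tau(c_{i+1})\ \ (i<k),\qquad\tau(a_k)=\tau(b_k)=0.$$

Descending induction yields $\tau=0$, that is, $y=y^*$.

We therefore have a test pair. With all slopes equal to $1$, we get $g\le4^{-k}$ and $\|Q\|\ge4$, and Lemma 4.3 gives the lower bounds. The upper bound $2^{O(M)}$ follows from Propositions 4.1 and 5.1(ii). □

On a fixed network, Theorem 4.2 and Proposition 5.1(ii) give uniform rates when either moderate losses or a shelf life is present. Our last result shows that this fails when both are present. It uses the network of [3, Section 4.1], which is complete with tiers $\{B_1,B_2\}$, $\{P_1,P_2\}$, $\{D_1,D_2\}$ and $\{H_1,H_2,H_3\}$.

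**Theorem 5.3.** *On this network, let $OB_2$ and the routes into $H_2$ take time $2$, let all other routes take time $1$, and let the shelf life be $5$. Let $P_1D_1$ have retention $1-\varepsilon$, where $0<\varepsilon\le1/4$, and let all other routes be lossless.*

*There is a separable instance with $\mu=\Lambda=1$ and a unique solution $y^*$ of norm $2$ such that $T\ge\varepsilon^{-2}$. The run started from zero satisfies*

$$\|w_n-y^*\|\ge\tfrac12\quad\text{for }1\le n\le\frac1{16\varepsilon^2}.\tag{5.2}$$

*If $\varepsilon=1/(4\sqrt N)$ for an integer $N\ge1$, then, with an absolute constant $c>0$,*

$$\frac c{\sqrt N}\le\min_{1\le n\le N}\|\kappa w_n-\kappa y^*\|\le\frac{18}{\sqrt{\sigma N}}.\tag{5.3}$$

*Proof.* The shelf life excludes exactly the four paths from $B_2$ to $H_2$. Write

$$a_{ij}=B_2P_iD_jH_1,\qquad b_{ij}=B_1P_iD_jH_2.$$

Let $y^*$ send one unit along each of $a_{11},a_{22},b_{12},b_{21}$. Let $\bar y$ send one unit along each of $b_{11},b_{22},a_{12},a_{21}$. Their route flows differ only on $D_1H_1$ and $D_1H_2$, by $\varepsilon$ on each.

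We claim that, for an absolute constant $c_0$,

$$\|y-y^*\|\le\frac{c_0}\varepsilon\|\kappa y-\kappa y^*\|,\quad\forall\,y\in C.\tag{5.4}$$

Consider the linear function

$$s(x)=x_{OB_1}-x_{D_1H_2}-x_{D_2H_2}+x_{D_1H_3}+x_{D_2H_3}.$$

It vanishes on the columns of $\kappa$ belonging to the seven paths

$$a_{11},\ a_{12},\ b_{12},\ b_{21},\ a_{21},\ a_{22},\ b_{22}.\tag{5.5}$$

It equals $\varepsilon$ on the column of $b_{11}$, and it is at least $1-\varepsilon$ on every other admissible column. Split $y-y^*=h'+h''$, where $h'$ is the part on the paths (5.5). Then $h''\ge0$, and

$$\varepsilon\|h''\|_1\le s(\kappa y-\kappa y^*)\le\sqrt5\,\|\kappa y-\kappa y^*\|.$$

On the columns (5.5), the rows $P_1D_1$, $B_2P_1$, $B_1P_1$, $D_1H_2$, $P_2D_1$, $B_2P_2$, $B_1P_2$ of $\kappa$ form a triangular $0$–$1$ matrix with unit diagonal. This matrix does not depend on $\varepsilon$. So $\|h'\|$ is at most an absolute constant times

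$$\|\kappa h'\|\le\|\kappa y-\kappa y^*\|+2\|h''\|_1.$$

This proves (5.4).

In particular, $(y^*,\bar y)$ is a test pair. With all slopes equal to $1$, we have $g=\varepsilon^2/2$ and $\|Q\|\ge4$. Lemma 4.3 gives $T\ge\varepsilon^{-2}$ and (5.2). Combining (5.2) with (5.4) gives the lower bound in (5.3).

Finally, sum (3.1) with $u=y^*$ and use (4.3):

$$2\beta\mu\sum_{n=1}^N\|\kappa w_n-\kappa y^*\|^2\le(1+\chi)\|y^*\|^2.\tag{5.6}$$

The right side is at most $6$, and Proposition 4.1 with $\Delta=3$ gives $L\le108$. The upper bound in (5.3) follows. □

**Remark 5.4.** Inequality (5.6) holds for runs started from zero on every instance covered by Proposition 4.1. The best route-flow error among the first $N$ iterates therefore always obeys an $N^{-1/2}$ bound that does not involve $\mathfrak h$. By (5.3), this order cannot be improved uniformly in the retention coefficients, even on one network with 16 routes.

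## 6. Concluding remarks

The linear convergence theorem of [3] extends to path-flow blood networks whose route operator is Lipschitz and strongly pseudo-monotone. For separable costs with all paths admissible and at least four tiers, we found the worst-case time constant up to constant factors. It depends on the number of tiers, the degree, the survival factor and the conditioning of the costs, but not on the number of facilities.

This scalability relies on the freedom to reconnect paths at a facility. A shelf life removes that freedom. With three tiers the rate remains independent of size. With four tiers it can be exponentially slow without losses, and arbitrarily slow with a single small loss.

The lower bounds on iteration counts concern Algorithm 1, including Tseng's method and the rule (S1) as in Remark 3.1. They do not exclude faster methods based on increasing step sizes, preconditioning or second-order information. It would also be useful to characterize the transit times for which the error-bound constant stays bounded as the retention coefficients vary.
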